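# A Closed-Form Dichotomy for Inner/Outer Factors of SISO Systems with Arbitrary Real Delays and Root Chains Away from the Imaginary Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain H-infinity design for a time-delay plant starts from the inner/outer factorization of a quasi-polynomial. Gumussoy gave this factorization in closed form for two classes with commensurate delays. We determine exactly when a closed form exists. The delays are arbitrary real numbers, and the only assumption is that the root chains do not approach the imaginary axis. There are two cases. Either the quasi-polynomial is the product of one with finitely many unstable roots and one with finitely many stable roots, and its inner and outer factors are ratios of quasi-polynomials; or these factors satisfy no algebraic differential equation. The same dichotomy holds for the optimal H-infinity controller of a plant with such a numerator and finitely many unstable poles, whenever the Toker–Özbay formula gives that controller. In the second case, no finite interconnection of rational blocks, delays and exponential finite impulse response (FIR) blocks realizes it.

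## 1. Introduction

An optimal $\mathcal H^\infty$ controller minimizes the worst-case gain of a weighted closed loop. For a plant with delays this controller is usually infinite dimensional, so it matters whether it can be assembled from finitely many integrators, delay lines and FIR blocks. What is known depends on how the delays enter.

1. *Input and output delays.* The problem has a finite solution [4], and the controllers consist of rational parts and FIR blocks [5, 6].
2. *General single-input-single-output (SISO) plants with finitely many unstable poles.* The method of Foias, Özbay, Tannenbaum and Toker [2, 3] expresses the optimal controller through the inner and outer factors of the plant. It takes these factors as given.
3. *Commensurate internal delays.* Gumussoy and Özbay [7] and Gumussoy [1] compute the factors when the numerator or its conjugate has finitely many unstable roots. They derive the FIR structure of the controller from these factors.

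In [1] the third class is described as the largest for which the factorization is possible, but only sufficiency is proved. Numerators with infinitely many roots in both half planes remain, and so do incommensurate delays. Factors always exist as infinite products or integrals; see [8] for the almost periodic theory. The question is whether they have a finite description.

We answer this question for all real delays, keeping the assumption of [1] that the root chains stay away from the imaginary axis. The largest class consists of the products of the two types of numerator in [1]. Outside it the factors are *hypertranscendental*: they satisfy no algebraic differential equation (Theorem 1 and Corollary 1). This excludes quasi-polynomials with any choice of delays. It also excludes all finite expressions in algebraic functions, exponentials, logarithms, Lambert functions, Bessel functions and their indefinite integrals. Section 4 transfers the result to controllers given by the formula of [3] and, for a family of robust stabilization problems, to the optimal performance.

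Hypertranscendence goes back to Hölder [9]. Dichotomies of this kind are known for solutions of linear difference equations [11], but we have no such equation here. Ostrowski's criterion for Dirichlet series [10] does not apply either, since our exponents lie in a finitely generated group.

Following Ritt [12], we treat the exponentials as independent variables. We continue the separation between stable and unstable roots in these variables, and show that a differential equation prevents the separation from breaking down. The model for a breakdown is the natural boundary of Hecke's series $\sum\{n\alpha\}z^n$ [13]. We also use the idea behind Bergman's logarithmic limit set [14] and a version of Ramis's exponential torus [15]. For commensurate delays the continuation step is empty, so most of the work concerns incommensurate delays.

Section 2 fixes definitions. Section 3 proves the classification, and Section 4 applies it to optimal control. Sections 5 and 6 contain examples and remarks. The Appendix states the standard results (S1)–(S6) used in the proofs.

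### Notations

| Symbol | Meaning |
|---|---|
| $j$ | imaginary unit |
| $\mathbb C_+,\ \mathbb C_-$ | closed right and open left half planes |
| $\mathbb T^d$ | unit torus in $(\mathbb C^*)^d$, also identified with $(\mathbb R/2\pi\mathbb Z)^d$ |
| $z^k$ | $z_1^{k_1}\cdots z_d^{k_d}$ |
| $h^\perp$ | orthogonal complement of $h$ in $\mathbb R^d$ |

Exponentials, moduli, logarithms and products of vectors are taken componentwise. In Section 3, $C$ and $c$ denote positive constants that may change from line to line.

## 2. Definitions and assumptions

Any finite set of real delays lies in a group $h_1\mathbb Z+\dots+h_d\mathbb Z$ with rationally independent $h_1,\dots,h_d$. Put $\lambda(k)=k\cdot h$. This map is injective on $\mathbb Q^d$. Commensurate delays correspond to $d=1$.

**Definition 1.** A *quasi-polynomial* is a finite sum
$$q(s)=\sum_{k\in S}q_k(s)e^{-\lambda(k)s},\qquad \emptyset\ne S\subset\mathbb Z^d,$$
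with nonzero complex polynomials $q_k$. With $n=\max\deg q_k$, write
$$q(s)=s^nF(1/s,e^{-sh}),\qquad F\in\mathbb C[\sigma,z^{\pm1}].\tag{1}$$
The *asymptotic polynomial* of $q$ is $F_0(z)=F(0,z)$.

Retarded, neutral and advanced root chains are all allowed. Roots in $\mathbb C_-$ are *stable*, and roots in $\mathbb C_+$ are *unstable*.

**Assumption 1.** $F_0$ has no zero on $\mathbb T^d$.

By the theorems of Kronecker and Hurwitz, this says that some strip around the imaginary axis contains only finitely many roots. It is Assumption 2 of [1].

We identify $q$ with an element of the factorial ring $\mathbb C[s,z^{\pm1}]$. Asymptotic polynomials multiply, so the factors of $q$ inherit Assumption 1.

**Definition 2.** A quasi-polynomial is *mixed* if it has infinitely many stable and infinitely many unstable roots. It *splits* if it is a product $q_1q_2$ of quasi-polynomials, where $q_1$ has finitely many unstable roots and $q_2$ has finitely many stable roots.

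**Definition 3.** A *stable factor* of $q$ is an entire function of finite order whose zeros, counted with multiplicity, are the stable roots of $q$ up to finitely many exceptions.

By Hadamard's theorem, stable factors exist. Any two differ by a rational function times the exponential of a polynomial.

**Definition 4.** Let $\delta$ be a $\mathbb C$-linear derivation of a field. An element $u$ is *$\delta$-algebraic* if $\mathbb C(u,\delta u,\delta^2u,\dots)$ has finite transcendence degree. Equivalently, $u$ and finitely many of its derivatives satisfy a nonzero polynomial equation over $\mathbb C$. For $\delta=d/ds$ we say *differentially algebraic*. Other functions are *hypertranscendental*.

**Lemma 1.** *The $\delta$-algebraic elements form a field. It contains every solution of a nonzero algebraic $\delta$-differential equation with coefficients in it. It is stable under every $\mathbb C$-linear derivation $\partial$ that commutes with $\delta$.*

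*Proof.* The first two statements follow from additivity of transcendence degree. Suppose that all $\delta^lu$ are algebraic over $\mathbb C(u,\dots,\delta^ru)$. Differentiating their minimal polynomials shows that all $\delta^l\partial u$ are algebraic over the field generated by $u,\dots,\delta^ru$ and their $\partial$-derivatives. ∎

## 3. Closed-Form Inner/Outer Factorization of SISO Time-Delay Systems

Throughout this section $q$ satisfies Assumption 1 and $f$ is a stable factor. Dividing $q$ by a polynomial changes none of the properties above. In the proofs we therefore assume that $F$ has no nonconstant factor depending on $\sigma$ alone.

Define the commuting derivations
$$D=-\sum_ih_iz_i\frac{\partial}{\partial z_i},\qquad \mathcal D=D-\sigma^2\frac{\partial}{\partial\sigma}.$$
Along $(\sigma,z)=(1/s,e^{-sh})$, the derivation $\mathcal D$ is $d/ds$. Along a *leaf* $t\mapsto(\sigma,ze^{-th})$, $t\in\mathbb C$, the derivation $D$ is $d/dt$. We use real coordinates $L,x,\tau$ given by
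$$L=-\log|\sigma|,\qquad \log|z|=x-\tau h,\quad x\in h^\perp.$$
Both $L$ and $x$ are constant on leaves.

### 3.1 Factorization at high frequencies

Let $\nu\in\mathbb Z^d$ be the vector of winding numbers of $F_0$ on $\mathbb T^d$.

**Lemma 2.** *There are a ball $B_0\subset h^\perp$ about $0$ and a function $A(\sigma,z)$, holomorphic for small $\sigma$ and $x\in B_0$, with the following properties.*

1. *The zeros of $A$ are the zeros of $F$ with $\tau<0$, with the same multiplicities. On each leaf $A$ has exponential type.*
2. *For large $|s|$,*
$$f'(s)/f(s)=(\mathcal D\log A)(1/s,e^{-sh})+b(s),\tag{2}$$
*where $b$ is meromorphic at infinity.*
3. *The number of stable roots of $q$ is finite exactly when $\lambda(\nu)=\max_S\lambda$. The number of unstable roots is finite exactly when $\lambda(\nu)=\min_S\lambda$.*

*Proof.* Near $\{0\}\times\mathbb T^d$, expand $\log(z^{-\nu}F)=\sum c_k(\sigma)z^k$. Let $\Phi_+$ collect the terms with $\lambda(k)>0$, and let $\Phi_-$ collect the others. The coefficients decay exponentially. Hence, for small $\sigma$ and $x$, the series $\Phi_+$ converges and is bounded for $\tau>-c$, and so does $\Phi_-$ for $\tau<c$. Put
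$$A=e^{\Phi_+}\quad(\tau>-c),\qquad A=z^{-\nu}Fe^{-\Phi_-}\quad(\tau<c).$$
The two expressions agree on the overlap. This gives part 1.

The function $g(s)=A(1/s,e^{-sh})$ has finite order and the same large zeros as $f$. Hadamard's theorem at an isolated singularity gives $f/g=s^le^{p(s)}(1+O(1/s))$, with $l$ an integer and $p$ a polynomial. This gives part 2.

For large $|s|$ we have $|g|\asymp1$ on $\mathbb C_+$ and $|g|\asymp|s^{-n}q(s)e^{\lambda(\nu)s}|$ on $\mathbb C_-$. If $\lambda(\nu)=\max_S\lambda$, then $g$ is bounded near infinity and has no large zeros. Conversely, suppose that $g$ has no large zeros. Then $g=s^le^{p(s)}(1+O(1/s))$, and the estimate on $\mathbb C_+$ forces $l=0$ and $p$ constant. The estimate on the negative axis then gives $\lambda(\nu)=\max_S\lambda$. Replacing $s$ by $-s$ proves the other half of part 3. ∎

The central object of the proof is
$$\Psi=D^2\log A.$$

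**Lemma 3.** *If $f$ is differentially algebraic, then $\Psi$ is $\mathcal D$-algebraic.*

*Proof.* Take a differential equation for $f'/f$. Substitute $Y=\mathcal D\log A+b$ into it, with $\mathcal D$ in place of $d/ds$. The result is a Laurent series $H=\sum_{l\ge l_0}H_l(z)\sigma^l$, convergent near $\mathbb T^d$ for small $\sigma\neq0$. By (2), it vanishes at $(1/j\omega,e^{-j\omega h})$ for large $\omega$.

Thus $H_{l_0}(e^{-j\omega h})\to0$, and Kronecker's theorem gives $H_{l_0}=0$. By induction $H=0$, so $Y$ is $\mathcal D$-algebraic. Since $Db=0$, we have $\mathcal D\Psi=D^2Y$. Lemma 1 now applies. ∎

### 3.2 Continuation of the stable roots

Let $F^{\rm red}$ be the product of the distinct irreducible factors of $F$. In $(\mathbb C^*)^{1+d}$ put
$$V=\{F=0\},\qquad \Sigma=\{F^{\rm red}=DF^{\rm red}=0\}.$$
Each irreducible factor has at least two monomials in $z$, and $D$ multiplies them by different numbers. So no factor divides its own $D$-derivative, and $\Sigma$ has codimension at least two.

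Choose $L_0$ so that, for $L_0<L<\infty$, Lemma 2 applies and no coefficient of $F$ as a Laurent polynomial in $z$ vanishes. For an open convex set $G\subset(L_0,\infty)\times h^\perp$, let $U(G)$ be the set of $(\sigma,z)$ with $(L,x)\in G$. The map $V\cap U(G)\to G$ is proper, because one monomial dominates $F$ when $|\tau|$ is large.

A *marking* over $G$ is a choice of irreducible components of $V\cap U(G)$, each counted with its multiplicity in $F$. Its *root sum* at $(\sigma,z)$ is
$$-\sum t^{-2},\tag{3}$$
taken over all $t$ at which the leaf $(\sigma,ze^{-th})$ meets the marked divisor. By (S1) the root sum is meromorphic, its poles are the marked components, and its product with $F^2$ is holomorphic. By Hadamard's theorem, $\Psi$ is the root sum of the zero divisor of $A$.

Let $\Omega\subset(L_0,\infty)\times h^\perp$ be the largest open set over which the Laurent series of $F^2\Psi$ converges. It is convex and contains $(L_0,\infty)\times B_0$. The function $\Psi$ continues to $U(\Omega)$, together with any differential equation it satisfies. By the identity theorem, it remains the root sum of the marking by its poles.

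Holomorphic functions on $U(G)$ have convergent Laurent series. This gives the following principle.

> **(C)** If a marking over $G$ agrees with the marking of $\Psi$ over a nonempty open part of $G\cap\Omega$, then $G\subset\Omega$.

**Lemma 4.**

1. *If $G$ meets $\Omega$ and $U(G)$ misses $\Sigma$, then $G\subset\Omega$.*
2. *There are finitely many pairs of linearly independent integer linear forms in $(L,\log|z|)$, and a constant $C$, such that at each point of $\Sigma$ both forms of some pair have modulus at most $C$.*

*Proof.* In part 1, the map $V\cap U(G)\to G$ is a proper submersion. By Ehresmann's theorem it is a trivial fibration. The marking therefore extends from $G\cap\Omega$ to $G$, and (C) applies.

At a zero of a Laurent polynomial, two of its monomials have comparable moduli. Applied to $F$, this gives the first form from a finite list. For each such form choose $d$ monomials whose exponents complete it to a basis of $\mathbb Q^{1+d}$. Since $\dim\Sigma\le d-1$, these monomials satisfy a nonzero polynomial relation on $\Sigma$. The same observation, applied to that relation, gives the second form. ∎

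The next lemma carries the marking across $\Sigma$. Its proof shows that an obstruction would make one derivative of a root sum large at points where its much higher derivatives stay bounded. A differential equation forbids this.

**Lemma 5.** *Suppose that $\Psi$ is $\mathcal D$-algebraic. Fix $w\in\mathbb Q^d$, with orthogonal projection $\bar w$ onto $h^\perp$. Call an open ball $B\subset h^\perp$ reached if, for every ball $B'$ with closure in $B$, there is $L'$ such that*
$$\{(L,L\bar w+x):L>L',\ x\in B'\}\subset\Omega.$$
*If one ball is reached, then every ball is reached.*

*Proof.* We may assume $d\ge2$. If the lemma fails, there is a largest reached ball $B$ with some given centre $x_0$.

**Step 1: expansion at $\sigma=0$.** Choose an integer $r\ge1$ with $rw\in\mathbb Z^d$. Substitute $(\sigma^r,\sigma^{-rw}z)$ for $(\sigma,z)$, remove a power of $\sigma$ from $F$, and keep the old names. This only relabels the Laurent series, and it reduces the problem to $w=0$. Principle (C) and Lemma 4 still hold.

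Now $F_0=F(0,\cdot)$ is nonzero, although it may vanish on $\mathbb T^d$. The derivation $D$ is unchanged. The difference $\mathcal D-D$ is $\sigma^r$ times a constant linear combination of $\sigma\partial_\sigma$ and the $z_i\partial_{z_i}$.

Over any ball, $\tau$ is bounded on the zeros of $F_0$. As $\sigma\to0$, the zeros of $F$ thus divide into *near* zeros, which approach those of $F_0$, and *far* zeros, for which $|\tau|\to\infty$.

The coordinate $\tau$ is also bounded on $\Sigma$ over any ball. Indeed, Lemma 4 gives
$$a_lL-\tau\lambda(k_l)=O(1),\qquad l=1,2,$$
for independent integer vectors $(a_l,k_l)$. If $a_1k_2\ne a_2k_1$, this system is nonsingular. Otherwise independence forces $a_1=a_2=0$ and $k_1\ne0$. In both cases $\tau=O(1)$.

The far zeros therefore avoid $\Sigma$. The proof of Lemma 4(1) extends their marking over any ball, for small $\sigma$. Their root sum stays bounded on compact sets as $\sigma\to0$, so it is holomorphic at $\sigma=0$. The near root sum is likewise bounded away from $\{F_0=0\}$. Over $B$ we obtain
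$$\Psi=\sum_{i\ge0}\Psi_i(z)\sigma^i,$$
where each $\Psi_i$ is meromorphic with poles on $\{F_0=0\}$.

Each $\Psi_i$ is $D$-algebraic. To see this, let $\mathbb F$ be the field of $D$-algebraic meromorphic functions over $B$. By Lemma 1 it is stable under every $z_l\partial_{z_l}$. If $\Psi_0,\dots,\Psi_{i-1}\in\mathbb F$, then
$$\sigma^{-i}\Big(\Psi-\sum_{l<i}\Psi_l\sigma^l\Big)$$
satisfies a nonzero algebraic $\mathcal D$-differential equation over $\mathbb F[\sigma]$. Divide the equation by the largest possible power of $\sigma$ and put $\sigma=0$. This gives a nonzero $D$-differential equation for $\Psi_i$ over $\mathbb F$, so $\Psi_i\in\mathbb F$.

**Step 2: the points where the marking breaks down.** Normalize the closure of $V$ in $\mathbb C\times(\mathbb C^*)^d$, and let $X$ be the fibre over $\sigma=0$. It is an algebraic variety of pure dimension $d-1$, finite over $\{F_0=0\}$. The map $x:X\to h^\perp$ is proper. It is open because $X$ is locally finite over the $(d-1)$-dimensional local space of leaves.

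Removing a hypersurface does not disconnect a normal space locally. Hence the marking defines a locally constant function $\ell:x^{-1}(B)\to\{0,1\}$. Conversely, by compactness, such a function over a ball marks the near zeros over every smaller ball, for small $\sigma$.

If $\ell$ extended continuously to $x^{-1}(\overline B)$, it would extend over a larger ball. By (C) that ball would be reached. So there is $x^*\in\partial B$ for which the set $K$ of points over $x^*$ at which $\ell$ has no limit is nonempty. Put $\xi=x^*-x_0$.

Stratify $X$ as in (S2), and let $\psi=|x-x_0|^2$. Suppose that a point over $x^*$ is not critical for $\psi$ on its stratum. The local flow of (S2) moves a neighbourhood of the point into $x^{-1}(B)$. Composing $\ell$ with this flow extends $\ell$ continuously to the point. Therefore every point of $K$ is critical, which means that it is a zero of the form
$$\omega_\xi=\sum_l\xi_l\,dz_l/z_l$$
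restricted to its stratum.

Write $\xi=\sum_a\eta_ak_a$, with $k_a\in\mathbb Z^d$ and rationally independent real numbers $\eta_a$. Since $\xi\ne0$ and $\xi\cdot h=0$, two of the $k_a$ are independent. Call them $k_1$ and $k_2$.

On an algebraic curve in the zero set of $\omega_\xi$, taking residues gives $\sum_a\eta_a\operatorname{ord}(z^{k_a})=0$ at each point of the smooth completion. Thus every $z^{k_a}$ is constant on the curve. The zero sets on the strata have finitely many irreducible components, so $z^{k_1}$ and $z^{k_2}$ take finitely many values on $K$. Consequently
$$\pi:\mathbb T^d\to\mathbb T^2,\qquad \pi(\varphi)=(k_1\cdot\varphi,k_2\cdot\varphi),$$
maps the arguments of the points of $K$ to a **finite** set $K'$.

**Step 3: a derivative that blows up.** Put $x_\varepsilon=x^*-\varepsilon\xi$ for $0\le\varepsilon\le1$. Near a zero $p$ of $F_0$ over this segment, use coordinates
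$$z=p\,e^{\zeta-th},\qquad \zeta\in h^\perp\otimes\mathbb C.$$
We write $\partial^\alpha$ for derivatives in $\zeta$. They are globally defined and commute with $D=\partial_t$.

On a small box in $(\sigma,\zeta,t)$, the function $F$ is a unit times a Weierstrass polynomial $W$ in $t$. For $\zeta$ over $B$ and sufficiently small $\sigma$, the marked roots define a monic factor $W_1$ of $W$. The points of $X$ above $p$ correspond to the irreducible germs of $\{W=0\}$. Hence $W_1$ extends holomorphically to $(0,p)$ exactly when no point of $K$ lies above $p$.

The coefficients of $W_1$ are integral over the holomorphic functions of $(\sigma,\zeta)$ on the box. The induction of Step 1, applied to polynomial equations, shows that their Taylor coefficients in $\sigma$ are algebraic over the meromorphic functions of $\zeta$. By (S3), these Taylor coefficients and their derivatives are subanalytic on a smaller box.

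Now let $p$ lie below a point of $K$. Suppose that all $\zeta$-derivatives of all these Taylor coefficients were bounded on the ray $\zeta=-\varepsilon\xi$. They would then all have limits as $\varepsilon\to0$. These limits assign a formal series $\hat a\in\mathbb C[[\sigma,\zeta]]$ to each coefficient $a$ of $W_1$. The assignment respects sums and products, so $\hat a$ converges by (S4).

The difference $a-\hat a$ is algebraic over the convergent series and has zero formal series. If it were nonzero, it would satisfy a polynomial equation with nonzero constant term. Passing to formal series in that equation gives a contradiction. So $a=\hat a$, and $W_1$ extends. This contradicts the choice of $p$.

The coefficients of $W_1$ are polynomials in the power sums of its roots, and the power sums are contour integrals of $\partial_t^2\log W_1$ against powers of $t$. Hence there are $i$ and $\alpha$ such that $\partial^\alpha$ of the $\sigma^i$-coefficient of $\partial_t^2\log W_1$ is unbounded along the ray, with $t$ on the boundary circle of the box. By (S3), its maximum on that circle is at least $c\varepsilon^{-\kappa_0}$ for all small $\varepsilon$, with $\kappa_0>0$. Fix these $i$ and $\alpha$, and put $u=\Psi_i$.

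**Step 4: clusters of poles.** Write $u(\varepsilon,\varphi,t)$ for the value of $u$ at $z=e^{x_\varepsilon+j\varphi-th}$. Then
$$u(\varepsilon,\varphi,t+jb)=u(\varepsilon,\varphi-bh,t).$$
All zeros of $F_0$ on these leaves lie in a fixed strip $|\operatorname{Re}t|\le\tau_0$. Put $t_0=\tau_0+3$.

Cover the zeros of $F_0$ over the segment by finitely many boxes of $t$-radius below $1/4$. On a leaf, a *cluster* is a connected component of the $\eta$-neighbourhood of the zeros of $F_0$. By (S1), we can fix $\eta$ so small that each cluster contains boundedly many zeros and lies inside one box. The *height* $b$ of a cluster is the imaginary part of one of its zeros.

For $|\beta|\le|\alpha|$, the *cluster term* $\rho^\beta$ is the sum of the principal parts of $\partial^\beta u$ in the cluster. It is a rational function of bounded degree and is $O(t^{-2})$ at infinity. Differentiating (3) term by term shows that $\partial^\beta u$ is the sum of its cluster terms and a contribution of the far zeros. That contribution is holomorphic across $\varepsilon=0$.

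Let $\|\rho\|$ be the maximum of $|\rho|$ on $|t-jb|=\tau_0+2$. This norm bounds the numerator of $\rho$, and hence bounds $|\rho|$ at any fixed distance from the poles. The principal parts in a whole box are those of the function considered in Step 3. Cauchy's formula therefore transfers estimates between boxes and clusters at the cost of a constant.

Define
$$\delta(\varphi)=\min_{|b|\le1}\operatorname{dist}\big(\pi(\varphi-bh),K'\big).$$
The box terms are subanalytic. They stay bounded unless a zero in the box approaches the image of $K$. By (S3), there is $\kappa_1>0$ such that every cluster at height $b$ satisfies
$$\|\rho^\beta\|\le C\big(\varepsilon+\delta(\varphi-bh)\big)^{-\kappa_1},\qquad|\beta|\le|\alpha|.\tag{4}$$
By Step 3, for every small $\varepsilon$ some leaf has a cluster with
$$\|\rho^\alpha\|\ge c\varepsilon^{-\kappa_0}.\tag{5}$$

The transcendence degree of $\mathbb C(D^lu:l\ge N)$ is finite and nonincreasing in $N$. Fix $N$ at which it is minimal. Then
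$$D^Nu\ \text{ is algebraic over }\ \mathbb C(D^lu:l\ge N')\quad\text{for every }N'\ge N.\tag{6}$$

**Step 5: the $N$-th derivative is often large.** The flow with velocity $(\lambda(k_1),\lambda(k_2))$ on $\mathbb T^2$ has irrational slope. Let $Q$ run through the continued fraction denominators of this slope. Any $Q$ successive returns to a coordinate circle are separated by at least $c/Q$.

Call a cluster *strong* if $\delta(\varphi-bh)<1/Q$. Since $K'$ is finite, every interval of heights of length $Q$ contains only $O(1)$ strong clusters. By (4), all other clusters have norm $O(Q^{\kappa_1})$.

Put $\varepsilon=Q^{-M}$, where $M>\max(1,\kappa_1/\kappa_0)$ will be fixed shortly. Take the leaf in (5), and let $a$ be the supremum of $\|\rho^\alpha\|$ on it. Then $cQ^{\kappa_0M}\le a<\infty$. Translate the leaf so that a cluster of norm at least $a/2$ has height zero, and call the resulting phase $\varphi_Q$. For large $Q$ this cluster is strong.

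Let $H(t)$ be the sum of $D^N\rho^\alpha$ over the strong clusters. Let $P(t)$ be the product of the monic denominators of those terms whose heights satisfy $|b|\le10Q$. Its degree is bounded, so
$$|PH|\le aQ^C\qquad\text{on }|t|\le8Q.$$
Integration from infinity gives $\|\rho^\alpha\|\le C\|D^N\rho^\alpha\|$. By Cauchy's formula, $|H|\ge ca$ at some point on the boundary of the central cluster. At that point $|P|\ge c$.

Cartan's estimate (S5) now gives $|H(t_0+jb)|\ge aQ^{-C'}$ for $b$ in a set $I_Q\subset[0,Q]$ of measure at least $Q/2$. The exponent $C'$ does not depend on $M$. The remaining terms contribute $O(Q^{\kappa_1})$ on this line. Fix $M$ with $\kappa_0M>C'+\kappa_1+1$. For large $Q$ we obtain
$$\big|\partial^\alpha D^Nu(Q^{-M},\varphi_Q-bh,t_0)\big|\ge Q,\qquad b\in I_Q.\tag{7}$$

**Step 6: much higher derivatives have boundary values.** For $\gamma>0$ put
$$\Gamma_\gamma=\{\varphi:\delta(\varphi-bh)\ge\gamma(1+|b|)^{-2}\text{ for all }b\in\mathbb R\}.$$
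This compact set is a union of fibres of $\pi$. Summing over unit intervals of $b$ shows that its complement has Haar measure $O(\gamma)$.

Choose $v\in\mathbb R^d$ with $k_1\cdot v=0$ and $k_2\cdot v=1$. On the compact set
$$\mathcal S_\gamma=\{(\varepsilon,\varphi):0\le\varepsilon\le1,\ \operatorname{dist}(\varphi,\Gamma_\gamma)\le|v|\varepsilon^{1/M}\}$$
we have $\delta(\varphi-bh)\ge\gamma(1+|b|)^{-2}-C\varepsilon^{1/M}$. It follows that
$$\varepsilon+\delta(\varphi-bh)\ge c_\gamma(1+|b|)^{-2M}.$$
By (4), a cluster at height $b$ contributes $O\big((1+|b|)^{2M\kappa_1-l-2}\big)$ to $\partial^\beta D^lu(\varepsilon,\varphi,t_0)$.

Fix an integer $N'\ge\max(N,2M\kappa_1)$. For $l\ge N'$ these bounds are summable. For $\varphi\in\Gamma_\gamma$, the leaf at $\varepsilon=0$ misses the image of $K$, so each finite group of terms extends holomorphically there. Hence
$$\partial^\beta D^lu(\cdot,\cdot,t_0)\ \text{ extends continuously to }\mathcal S_\gamma\quad(l\ge N',\ |\beta|\le|\alpha|).\tag{8}$$

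**Step 7: the contradiction.** Take the minimal polynomial in (6) and clear denominators. Let $\Delta$ be the product of its leading coefficient and its discriminant. Then $\Delta$ is a polynomial in finitely many $D^lu$ with $l\ge N'$, and it is not the zero function. By (8) it has boundary values $\Delta^*(\varphi)$ at $\varepsilon=0$, $t=t_0$, continuous on each $\Gamma_\gamma$.

These values are nonzero almost everywhere. Indeed, they are nontangential limits of the holomorphic functions
$$\theta\mapsto\Delta\big(e^{x^*+\theta\xi+j\varphi-t_0h}\big),\qquad -1<\operatorname{Re}\theta<0.$$
Suppose that $\Delta^*$ vanished on a set of positive measure. By Fubini's theorem and (S6), these functions would vanish identically for a set of $\varphi$ of positive measure. Then $\Delta$ would vanish on a whole torus, and so identically.

Let $\mu_Q$ be the image of Lebesgue measure on $[0,Q]\times[0,1/Q]$ under
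$$(b,y)\mapsto\varphi_Q-bh+yv.$$
These probability measures converge weakly to Haar measure, since their nonconstant Fourier coefficients tend to zero. By the separation of returns in Step 5, their images under $\pi$ have uniformly bounded densities.

Fix $\gamma$ with $\mu_Q(\mathbb T^d\setminus\Gamma_\gamma)<1/8$ for all $Q$. Then fix $c_1>0$ so that the closed set $\{\varphi\in\Gamma_\gamma:|\Delta^*|\le c_1\}$ has Haar measure below $1/8$. For large $Q$ its $\mu_Q$-measure is also below $1/8$.

Since $I_Q\times[0,1/Q]$ has measure at least $1/2$, it contains a pair $(b,y)$ with
$$\varphi_Q-bh+yv\in\Gamma_\gamma,\qquad |\Delta^*(\varphi_Q-bh+yv)|>c_1.$$
The point $(Q^{-M},\varphi_Q-bh)$ belongs to $\mathcal S_\gamma$. By (8), the coefficients of the minimal polynomial and their $\zeta$-derivatives up to order $|\alpha|$ are bounded there, and $|\Delta|\ge c_1/2$ for large $Q$. Implicit differentiation now bounds $\partial^\alpha D^Nu$ at this point, independently of $Q$. This contradicts (7). ∎

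**Lemma 6.** *If $\Psi$ is $\mathcal D$-algebraic, then $\Omega$ contains $(L_1,\infty)\times h^\perp$ for some $L_1$.*

*Proof.* Each pair of forms in Lemma 4 defines a rational subspace $E\subset\mathbb R^{1+d}$ of codimension two. It does not contain $(0,h)$, because the only rational forms vanishing at $(0,h)$ are multiples of $L$. So $E$ projects bijectively onto a hyperplane of $\mathbb R\times h^\perp$.

These hyperplanes and $\{L=0\}$ cut $\{L>0\}$ into finitely many open convex cones. The *core* of a cone consists of its points at distance greater than a large fixed constant from all the hyperplanes. No point of $\Sigma$ lies over a core. By Lemma 4, a core that meets $\Omega$ is contained in $\Omega$.

Lemma 5 with $w=0$ shows that $\Omega$ contains arbitrarily large balls. It therefore contains one core.

Suppose that $\Omega$ contains the core of a cone, and consider an adjacent cone. Their common facet lies in the projection of some $E$. Choose a rational point $(1,w)\in E$ that projects into the relative interior of the facet. For this $w$, a ball placed far enough towards the first cone is reached. By Lemma 5 every ball is reached, so $\Omega$ meets the second core.

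Thus $\Omega$ contains all cores, and in particular a translate of each cone. A convex set with this property contains a half-space $\{L>L_1\}$. ∎

### 3.3 The classification

**Theorem 1.** *Let $q$ be a quasi-polynomial with arbitrary real delays that satisfies Assumption 1, and let $f$ be a stable factor of $q$. The following are equivalent.*

*(a) The function $f$ is differentially algebraic.*

*(b) No irreducible factor of $q$ in $\mathbb C[s,z^{\pm1}]$ is mixed.*

*(c) The quasi-polynomial $q$ splits.*

*Proof.* Grouping the irreducible factors shows that (b) implies (c). If (c) holds, then $q_1$ is a stable factor. So $f$ is the product of $q_1$, a rational function and the exponential of a polynomial. This gives (a).

Assume (a). By Lemmas 3 and 6, the marking extends to all $z$ for small $\sigma\ne0$. Choose a finite Galois extension $\Bbbk$ of $\mathbb C(s)$ over which $F$ decomposes into absolutely irreducible factors $F_i$. Normalize each $F_i$ so that its term of least delay is $1$. The Galois group then permutes the $F_i$. Embed $\Bbbk$ in the field $\mathbb K$ of convergent Puiseux series in $1/s$, viewed as germs along the positive imaginary axis.

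By the Bertini–Noether theorem, each $F_i$ remains irreducible in $z$ for small $\sigma\neq0$. It is therefore wholly marked or wholly unmarked. Let $n_i$ be its multiplicity in $F$ in the first case and zero in the second. Put
$$y=f'/f,\qquad v=\sum_in_i\,\mathcal DF_i/F_i.$$
By (3), $\Psi=\sum n_iD^2\log F_i$, so $D^2(\mathcal D\log A-v)=0$. Fourier expansion on $\mathbb T^d$ shows that $\mathcal D\log A-v$ does not depend on $z$.

Now identify $z$ with $e^{-sh}$, whose components are algebraically independent over $\mathbb K$. Equation (2) gives $y-v\in\mathbb K$. Consider the differential field
$$\mathbb M=\Bbbk(z)(y,y',\dots)\subset\mathbb K(z).$$
It has two kinds of automorphisms that commute with $d/ds$.

- For $a\in(\mathbb C^*)^d$, the substitution $T_a:z\mapsto az$ fixes $\Bbbk$ and $y-v$.
- Each $\mu\in\operatorname{Gal}(\Bbbk/\mathbb C(s))$ extends so as to fix $z$, $y$ and the derivatives of $y$. This is possible because these functions are meromorphic on $\mathbb C$, and the only elements of $\Bbbk$ with that property are rational.

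Put $v_\mu=v-\mu(v)$. The automorphism $\mu T_a\mu^{-1}$ acts on $\Bbbk(z)$ as $T_a$ does, and it fixes $y-\mu(v)$. Hence $T_a^{-1}\mu T_a\mu^{-1}$ fixes $\Bbbk(z)$ and sends
$$y\mapsto y+g_a,\qquad g_a=T_a^{-1}v_\mu-v_\mu.$$

Let $\mathcal P(y,\dots,y^{(r)})=0$ be an equation over $\Bbbk(z)$ of least order and, subject to that, least degree. Iterating the automorphism shows that $y+lg_a$ satisfies it for every integer $l$. The coefficient of $l$ gives
$$\sum_{i=0}^r\frac{\partial\mathcal P}{\partial y^{(i)}}(y,\dots,y^{(r)})\,g_a^{(i)}=0.$$
By minimality this linear equation is nonzero. So the $g_a$ span a finite dimensional space over $\mathbb C$.

Suppose that $\mu$ does not preserve the weights $n_i$. The derivative $\mathcal DF_i$ is nonzero, has no constant term, and involves only monomials of $F_i$. So $F_i$ does not divide it, and $v_\mu$ has a pole along some $F_i$. The translates $T_a^{-1}v_\mu$ then have infinitely many distinct polar divisors among them. This is impossible in a finite dimensional space.

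The weights are therefore Galois invariant, and each irreducible factor of $q$ is wholly marked or wholly unmarked. By Lemma 2(1), a marked factor has no large unstable roots, and an unmarked factor has no large stable roots. This is (b). ∎

Condition (b) needs no computation of roots of $q$. One factors $q$ as a polynomial and applies the winding number test of Lemma 2(3) to each factor.

Now let $q$ have real coefficients and nonnegative delays. Its *inner factor* $m$ is that of $q/(s+1)^n\in\mathcal H^\infty$, and its *outer factor* is $q/m$. Write $\bar q(s)=q(-s)e^{-h_{\max}s}$, where $h_{\max}$ is the largest delay of $q$.

**Corollary 1.** *Let $q$ have real coefficients and arbitrary nonnegative delays, and let it satisfy Assumption 1.*

1. *Suppose that $q$ splits. Choose $q_1,q_2$ real, with the least delay of $q_1$ equal to zero. Let $b_1,b_2$ be the finite Blaschke products formed from the roots of $q_1,\bar q_2$ in the open right half plane. Then*
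$$m=b_1b_2\frac{q_2}{\bar q_2},\qquad \frac qm=\frac{q_1\bar q_2}{b_1b_2}.\tag{9}$$
2. *If $q$ does not split, then $m$ and $q/m$ are hypertranscendental.*

*Proof.* A real splitting exists because the grouping in Theorem 1 can be chosen invariant under complex conjugation.

An entire function has no singular inner factor other than an exponential, and a delay-free term excludes that exponential. Thus $q_1/b_1$ and $\bar q_2/b_2$ are outer. Their product has the modulus of $q$ on the imaginary axis. This proves (9), which combines the two factorizations of [1].

In general $q/m$ is entire. It is polynomially bounded on $\mathbb C_+$ and bounded by $|q|$ on $\mathbb C_-$, so it has finite order. Up to finitely many exceptions, its zeros are the stable roots of $q$ and the mirror images of the unstable ones. It is therefore a stable factor of $q(s)q(-s)$, which satisfies Assumption 1.

If $q$ does not split, it has a mixed irreducible factor, and so does $q(s)q(-s)$. By Theorem 1, $q/m$ is hypertranscendental. By Lemma 1, so is $m$. ∎

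## 4. Structure of Optimal H-Infinity Controllers

For rational weights $W_1,W_2$, consider the problem
$$\gamma_{opt}=\inf_{C\text{ stabilizes }P}\left\|\begin{bmatrix}W_1(1+PC)^{-1}\\W_2PC(1+PC)^{-1}\end{bmatrix}\right\|_\infty.\tag{10}$$
Here $C$ stabilizes $P$ if $(1+PC)^{-1}$, $P(1+PC)^{-1}$ and $C(1+PC)^{-1}$ belong to $\mathcal H^\infty$.

### 4.1 When the optimal controller has an FIR structure

Let $P=q_n/q_d$ have real coefficients and nonnegative delays. Suppose that $q_d$ has a delay-free term and finitely many unstable roots, none shared with $q_n$. Then $P=m_nN_o/m_d$, where $m_n$ is the inner factor of $q_n$, the function $m_d$ is rational and inner, and $N_o$ is outer.

Under the hypotheses of [2, 3], the optimal controller has the form
$$C_{opt}=\frac{m_d\,E\,R\,N_o^{-1}}{1+m_nR},\tag{11}$$
with nonzero rational functions $E$ and $R$. We use only this form and take it as a hypothesis.

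**Proposition 1.** *Let $P$ be as above, let $q_n$ satisfy Assumption 1, and let $C_{opt}$ be given by (11). If $q_n=q_1q_2$ splits as in Corollary 1, then*
$$C_{opt}=\frac{E\,R\,b_1b_2\,q_d}{q_1(\bar q_2+R\,b_1b_2\,q_2)}.\tag{12}$$
*Otherwise $C_{opt}$ is hypertranscendental. In that case it is not the transfer function of any finite interconnection of rational systems, delays of arbitrary lengths, and FIR blocks with piecewise exponential-polynomial kernels.*

*Proof.* Substituting (9) into (11) gives (12). In general, (11) gives
$$PC_{opt}=\frac{ERm_n}{1+Rm_n},\qquad m_n=\frac{PC_{opt}}{R(E-PC_{opt})}.$$
By Lemma 1, $C_{opt}$ is differentially algebraic exactly when $m_n$ is. Corollary 1 now applies. Each listed block, and hence each finite interconnection of them, has a ratio of quasi-polynomials as its transfer function. ∎

The numerator of (12) has finitely many unstable zeros. Its unstable cancellations are therefore finite in number, which is the situation that [1, Proposition 2] converts into FIR blocks.

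### 4.2 The optimal performance

The obstruction also reaches the optimal value. The next statement does not rely on (11).

**Proposition 2.** *Let $q$ satisfy the hypotheses of Corollary 1 and have no roots on the imaginary axis. For $p>0$ with $q(p)\ne0$, consider (10) with*
$$P(s)=\frac{q(s)}{(s-p)(s+1)^n},\qquad W_1=0,\qquad W_2=s+1.$$
*On any open interval of such $p$, the function $\gamma_{opt}(p)$ is differentially algebraic exactly when $q$ splits. For each $p$ the optimal controller is unique, and it too is differentially algebraic exactly when $q$ splits.*

*Proof.* Put $T=PC/(1+PC)$. Internal stability forces $T\in m\mathcal H^\infty$ and $T(p)=1$. The maximum principle gives
$$\|W_2T\|_\infty\ge\frac{p+1}{|m(p)|},$$
with equality only for
$$T(s)=\frac{(p+1)\,m(s)}{(s+1)\,m(p)}.$$
The outer factor of $q/(s+1)^n$ is invertible in $\mathcal H^\infty$, because its modulus is bounded below on the imaginary axis. Hence $C=T/(P(1-T))$ stabilizes $P$ and attains the bound. Both statements follow from Corollary 1 and Lemma 1. ∎

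## 5. Examples

**Example 1.** The quasi-polynomial $q=(2+e^{-s})(1+2e^{-s})$ is mixed, so it belongs to neither class of [1]. It splits, and its inner factor is $(1+2e^{-s})/(2+e^{-s})$.

**Example 2.** Let $q=1+3e^{-s}+e^{-as}$ with $a>1$. Assumption 1 holds because the middle term dominates.

If $a$ is rational, then $q$ is a polynomial in one exponential. Each linear factor has its roots on one vertical line, so $q$ splits.

If $a$ is irrational, then $F=1+3z_1+z_2$ is irreducible, and $\lambda(\nu)=1$ lies strictly between $0$ and $a$. So $q$ is mixed and its inner factor is hypertranscendental. The design in Proposition 2 thus has a closed form exactly when $a$ is rational.

**Example 3.** Let $q=s(2+e^{-s})(1+2e^{-\sqrt2s})+1$. Its asymptotic polynomial splits. However, $q$ is linear in $s$ with coprime coefficients, so it is irreducible. Since $0<\lambda(\nu)=\sqrt2<1+\sqrt2$, it is mixed and its inner factor is hypertranscendental. The asymptotic polynomial alone therefore does not decide whether a closed form exists.

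**Example 4.** Theorem 1 also covers spectral factorization. The linear-quadratic problem for
$$\dot x(t)=-x(t-1)-x(t-\sqrt2)+u(t)$$
with cost $\int(x^2+u^2)\,dt$ leads to a stable factor of
$$q=1+(s+a)(-s+b),\qquad a=z_1+z_2,\quad b=z_1^{-1}+z_2^{-1}.$$
Here $F_0=-1$, so Assumption 1 holds and $\nu=0$. By Lemma 2, $q$ is mixed.

The discriminant in $s$ is $(a+b)^2+4$. If it were a square $r^2$, both $r+a+b$ and $r-a-b$ would be monomials. This is impossible because $a+b$ has four terms. Hence $q$ is irreducible, and the spectral factor is hypertranscendental.

## 6. Concluding remarks

For arbitrary real delays and root chains away from the imaginary axis, we have identified all quasi-polynomials whose inner and outer factors are differentially algebraic. They are the products of the two types of numerator in [1]. For every other such numerator, the Toker–Özbay controller has no exact finite realization by rational blocks, delays and exponential FIR blocks. This does not rule out approximations, infinite products, or formulas involving other hypertranscendental functions.

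Two cases are not covered. The first is that of matrix factorizations. The second is the failure of Assumption 1, which for $d\ge2$ occurs on an open set of coefficients, as in $1+e^{-s}+e^{-\sqrt2s}$. The initial separation of roots in Lemma 2 is unavailable there.

## Appendix: standard results used in the proofs

**(S1) Zeros of exponential sums [16].** A nonzero sum $\sum_{l=1}^ra_le^{\lambda_lt}$ with real $\lambda_1<\dots<\lambda_r$ has at most $r-1+H(\lambda_r-\lambda_1)/2\pi$ zeros, counted with multiplicity, in a horizontal strip of height $H$.

**(S2) Stratified flows [17, 18].** An affine complex algebraic variety has a finite Whitney stratification by smooth locally closed subvarieties. Let $\psi$ be a smooth real function whose restriction to the stratum through $p$ is not critical at $p$. Near $p$ there is then a continuous local flow on the variety along which $\psi$ decreases at unit speed.

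**(S3) Subanalytic functions [18].** We use "subanalytic" to mean globally subanalytic. A continuous function on a bounded subanalytic domain is subanalytic if it satisfies a nonzero polynomial equation whose coefficients are analytic near the closure. Derivatives and suprema of subanalytic families are subanalytic. A positive subanalytic function of $\varepsilon$ is asymptotic to $c\varepsilon^r$ as $\varepsilon\downarrow0$, for some rational $r$. In particular, let $u$ and $\delta>0$ be subanalytic, with $\delta$ bounded and $u$ bounded on $\{\delta\ge c\}$ for each $c>0$. Then $|u|\le C\delta^{-\kappa}$ for some $\kappa$.

**(S4) Algebraic formal series [19].** A formal power series that is algebraic over the ring of convergent power series is convergent.

**(S5) Cartan's estimate [20].** Let $g$ be holomorphic on $|t-t_1|\le2eR$, with $g(t_1)\ne0$ and $|g|\le\Lambda|g(t_1)|$. For $0<\eta<1$, the bound $|g|\ge\Lambda^{-C(\eta)}|g(t_1)|$ holds on $|t-t_1|\le R$ outside discs whose radii sum to at most $\eta R$.

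**(S6) Privalov's theorem [21].** A holomorphic function on a strip vanishes identically if it has nontangential limit zero on a boundary set of positive length.
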